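# Differentially Private Release of the Sinkhorn Transport Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal transport (OT) cost between two $n$-point datasets and its entropic regularization can both be released under $\varepsilon$-differential privacy with error $O(1/(n\varepsilon))$. We ask whether the same is true of the transport cost of the entropic coupling, the number that Sinkhorn's algorithm is often used to report. It is not. For bounded costs, we determine the minimax error up to universal constants, for all $n$, all $\varepsilon\in[1/n,1]$, and all regularization levels $\eta$. The error is not monotone in $\eta$. It peaks at $\min\{1,\sqrt{\log n/(n\varepsilon)}\}$ for an $\eta$ of order $1/\log n$, already for the squared Euclidean cost in dimension $O(\log n)$. Adding Laplace noise to the transport cost is suboptimal in general. We give a mechanism that solves two convex programs and is optimal in every regime. Its analysis rests on a logarithmic modulus of continuity for the dual potentials as functions of the cost.**

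## I. Introduction

Optimal transport (OT) compares two datasets $x_1,\dots,x_n$ and $y_1,\dots,y_n$ by minimizing $\langle c,\pi\rangle=\sum_{i,j}c(x_i,y_j)\pi_{ij}$ over couplings $\pi$. At scale, one usually adds an entropic penalty of strength $\eta>0$ and computes the minimizer $\pi_\eta$ by Sinkhorn's algorithm [2]. Two numbers can then be reported. One is the entropic OT (EOT) cost, which includes the penalty. The other is its *linear component*
$$f_c^\eta=\langle c,\pi_\eta\rangle,$$
which is the quantity computed in [2] and is also called the sharp Sinkhorn distance [3].

Suppose that $0\le c\le1$ and that the report must satisfy differential privacy (DP) [4]. Replacing one record changes the OT and EOT objectives by at most $1/n$ at every coupling. Both optimal values can therefore be released with error $O(1/(n\varepsilon))$. This reasoning fails for $f_c^\eta$, which depends on the minimizer itself.

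Wang and Goldfeld [1] meet this issue in the second stage of their private OT mechanism, where Laplace noise is added to the linear component. To calibrate the noise, they bound the sensitivity by [1, Lemma 5]
$$\frac2n+\min\Big\{\eta\log n,\ 1,\ \frac{e^{1/\eta}}{\sqrt{2n\eta}}\Big\}.\tag{1}$$
This is $O(1/n)$ for very small $\eta$ and $O(1/\sqrt n)$ for constant $\eta$, but it is of order one in between. Our question is whether that loss is real: *how accurately can any private mechanism release the linear component?*

### A. Contributions

We determine the minimax privacy utility tradeoff (PUT) for $f_c^\eta$ up to universal constants, jointly in $n$, $\varepsilon$ and $\eta$ (Corollary 1). It is of order $1/(n\varepsilon)$ for very small and for constant $\eta$. In between it rises to $\min\{1,\sqrt{\log n/(n\varepsilon)}\}$. The peak lies at $\eta\asymp1/\log n$, the scale at which Sinkhorn's algorithm approximates OT to a fixed accuracy [5]. It also occurs for the squared Euclidean cost (Corollary 3). We further obtain the exact order of the sensitivity, which replaces (1) (Corollary 2).

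The optimal mechanism is efficient and satisfies pure DP. It splits $f_c^\eta$ into a part with low sensitivity and a part that is replaced by a difference quotient of two optimal values. The main technical step is Lemma 1, which shows that perturbing the cost by at most $\eta\sigma$, with $\sigma\le1$, moves the dual potentials by $O(\eta\log(1+\sigma e^{1/(3\eta)}))$.

### B. Related work

The closest work is [1]. Other work on private OT treats generative modeling [6], estimation of transport maps [7], and Wasserstein testing [8]. We know of no earlier lower bound for releasing $f_c^\eta$ beyond the trivial $1/(n\varepsilon)$.

Stability theory for EOT supplies two kinds of upper bounds. Eckstein and Nutz [9, Theorem 3.11 and Remark 3.14] prove Hölder-$\frac12$ stability of the coupling in its marginals, and Duan, Lyu and Powell [10, Theorem 2.2] prove a Hellinger version. Such estimates give sensitivity $O((n\eta)^{-1/2})$ for $\eta\le1$. Together with (1), this gives $O((\log n/n)^{1/3})$ uniformly in $\eta$, whereas the true order is $(\log n/n)^{1/2}$. Lipschitz estimates based on the Hilbert metric [11], [12] have constants $e^{O(1/\eta)}$ and give the right order in $n$ only for fixed $\eta$.

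Several of our tools have precedents. The link between optimal private error and the modulus of continuity at Hamming distance $1/\varepsilon$ is known [13], as is the use of low-sensitivity surrogates [14]. Controlling an energy by difference quotients of a free energy is standard in spin glass theory [15]. Cuts along level sets of a potential are used for electrical flows [16], and cross ratios underlie the classical analysis of matrix scaling [17]. A chain similar to ours appears in [18], where it shows that matrix scaling is unstable under perturbations of the kernel.

## II. Background and Preliminaries

Logarithms are natural and $\log_+=\max\{\log,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### A. Entropic Optimal Transport

Fix $n\ge2$ and a cost $c:\mathcal X\times\mathcal Y\to[0,1]$. Costs in $[0,B]$ reduce to this case through $f_c^\eta=Bf_{c/B}^{\eta/B}$. For a dataset $D=(x_1,\dots,x_n,y_1,\dots,y_n)$, put $c_{ij}=c(x_i,y_j)$. Let $\Pi$ be the set of nonnegative $n\times n$ matrices whose row and column sums equal $1/n$, and let $\mathsf H(\pi)=-\sum\pi_{ij}\log\pi_{ij}$. Up to the additive constant $2\eta\log n$, the EOT cost is
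$$V_c(D)=\min_{\pi\in\Pi}\ \langle c,\pi\rangle-\eta\mathsf H(\pi).$$

The minimizer has the form $(\pi_\eta)_{ij}=e^{(\varphi_i+\psi_j-c_{ij})/\eta}$. The same holds for any positive probability vectors $\mu,\nu$ as marginals. The potentials $(\varphi,\psi)$ are unique up to opposite constant shifts, and they attain the optimal value in the dual problem [19]
$$\max_{\varphi,\psi}\ \langle\varphi,\mu\rangle+\langle\psi,\nu\rangle-\eta\sum_{i,j}e^{(\varphi_i+\psi_j-c_{ij})/\eta}+\eta.\tag{2}$$
The form of $\pi_\eta$ implies, for every $\pi\in\Pi$,
$$\langle c,\pi\rangle-\eta\mathsf H(\pi)=V_c+\eta\,\mathsf D_{\mathsf{KL}}(\pi\|\pi_\eta).\tag{3}$$

### B. Differential Privacy

Datasets are neighbors, written $D\sim D'$, if they differ in one of their $2n$ records.

**Definition 1** (Differential privacy). *A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in A)\le e^\varepsilon\,\mathbb P(M(D')\in A)+\delta$ for all $D\sim D'$ and all measurable $A$.*

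**Definition 2** (Sensitivity). *The sensitivity of a real statistic $F$ is $\Delta_1[F]=\sup_{D\sim D'}|F(D)-F(D')|$.*

Adding Laplace noise of scale at least $\Delta_1[F]/\varepsilon$ to $F$ is $(\varepsilon,0)$-DP [4].

## III. Differentially Private Linear Component

### A. Problem Formulation

We measure utility by the expected absolute error on the worst dataset. This differs from [1, Definition 3], which measures the bias and so does not charge for zero-mean noise.

**Definition 3** (PUT for the linear component). *Let*
$$u_\eta(\varepsilon,\delta;c)=\inf_M\sup_D\ \mathbb E\big|M(D)-f_c^\eta(D)\big|,$$
*where $M$ ranges over $(\varepsilon,\delta)$-DP mechanisms. Let $u_\eta(\varepsilon,\delta)$ be its supremum over all spaces $\mathcal X,\mathcal Y$ and all costs with values in $[0,1]$.*

Let $\omega_\eta(k)$ be the supremum of $|f_c^\eta(D)-f_c^\eta(D')|$ over the same costs and over datasets that differ in at most $k$ records.

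Unless stated otherwise, $0<\eta\le1$ and $1/n\le\varepsilon\le1$. Set $k=\lfloor1/\varepsilon\rfloor$ and
$$\tau=\frac kn,\qquad R=\log\big(1+\tau e^{2/(3\eta)}\big),\qquad \Omega=\min\{1,\sqrt{\tau R}\},\qquad\Lambda=1+\min\Big\{R,\log\frac k\Omega\Big\}.$$
Thus $\tau\asymp1/(n\varepsilon)$. The optimal rate will be
$$r_\eta(k)=\tau+\eta\,\Omega\,\Lambda.\tag{4}$$
We record the elementary bounds
$$\eta\Lambda\le\eta(1+R)\le3,\qquad\Omega\ge\tau/2.\tag{5}$$

## IV. Tilted Sinkhorn Mechanism

### A. The Algorithm

If $\theta G(\pi)$ is added to the EOT objective, the derivative of the optimal value at $\theta=0$ is $G(\pi_\eta)$. A difference quotient is less sensitive than this derivative, but its bias grows with the range of the gradient of $G$. We therefore tilt by only a clipped part of the cost or of the entropy. The remaining part has low sensitivity on its own.

---

**Algorithm 1** Tilted Sinkhorn mechanism

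1. Set $b=3\eta\Lambda$ and $a=e^{-3\Lambda}$. Set $\theta=\Omega/(3\Lambda)$ if $\Omega<1$, and $\theta=1$ otherwise.
2. If $R\le\log(k/\Omega)$, use *cost clipping*: $G(\pi)=\langle\min\{c,b\},\pi\rangle$.
3. Otherwise use *entropy clipping*: $G(\pi)=-\frac\eta n\sum_{i,j}\int_0^{n\pi_{ij}}\log_+(t/a)\,dt$.
4. Compute $\pi_\eta$ and $V_c$.
5. Compute $V^\theta=\min_{\pi\in\Pi}\ \langle c,\pi\rangle-\eta\mathsf H(\pi)+\theta G(\pi)$.
6. Set $\tilde f=\big(\langle c,\pi_\eta\rangle-G(\pi_\eta)\big)+(V^\theta-V_c)/\theta$.
7. Output $M(D)=\tilde f+Z$, where $Z\sim\mathrm{Lap}\big(10^3r_\eta(k)/(k\varepsilon)\big)$.

---

Under cost clipping, Line 5 is a second Sinkhorn computation. Under entropy clipping, the identity $\log(a/t)=\log_+(a/t)-\log_+(t/a)$ gives, on $\Pi$,
$$\eta\mathsf H=G+\eta\Psi+\text{const},\qquad\Psi(\pi)=\frac1n\sum_{i,j}\int_0^{n\pi_{ij}}\log_+(a/t)\,dt.\tag{6}$$
The constant does not depend on the data. Since $G$ and $\Psi$ are concave and $\theta\le1$, Line 5 is again a convex program.

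### B. Error Analysis and the PUT

**Theorem 1** (Utility). *For every cost and dataset, $0\le f_c^\eta-\tilde f\le3\eta\Omega\Lambda$. Consequently, $\mathbb E|M(D)-f_c^\eta(D)|\lesssim r_\eta(k)$.*

**Theorem 2** (Privacy). *For every cost, $\Delta_1[\tilde f]\le900\,r_\eta(k)/k$. Consequently, Algorithm 1 is $(\varepsilon,0)$-DP.*

**Remark 1** (Inexact solvers). A deterministic routine that returns $\tilde f$ to within $1/n$ adds at most $2/n\le2r_\eta(k)/k$ to the sensitivity, which Line 7 already covers. By (3), (5) and Pinsker's inequality, it suffices to solve both programs to an accuracy polynomial in $\eta/n$. The mechanism thus runs in polynomial time. We have not optimized the constants.

**Theorem 3** (Modulus of the linear component). *For all $1\le k\le n$, $\ \omega_\eta(k)\asymp r_\eta(k)$.*

The lower bound arranges the records in a chain of blocks. Moving $k$ records from one end to the other shifts mass from cheap to expensive entries in every link. Together, the three theorems give the PUT.

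**Corollary 1** (Minimax PUT). *For $0\le\delta\le\varepsilon/4$,*
$$u_\eta(\varepsilon,\delta)\asymp\tau+\eta\,\Omega\,\Lambda,$$
*and Algorithm 1 attains this rate. For $\eta>1$, $\ u_\eta(\varepsilon,\delta)\asymp1/(n\varepsilon)$.*

### C. Application to Noise Calibration and the Choice of $\eta$

Taking $k=1$ gives the sharp form of (1).

**Corollary 2** (Sensitivity of the linear component).
$$\sup_c\Delta_1[f_c^\eta]\asymp\begin{cases}\eta\,e^{1/(3\eta)}/n,&\frac2{3\log n}\le\eta\le1,\\[3pt] \eta\big(1+\frac2{3\eta}-\log n\big)^{3/2}/\sqrt n,&\frac1{2\log n}\le\eta\le\frac2{3\log n},\\[3pt] \sqrt{\eta/n}\,\log(en\eta),&\frac1n\le\eta\le\frac1{2\log n},\\[3pt] 1/n,&0<\eta\le\frac1n.\end{cases}$$

For example, at $\eta=n^{-1/3}$ the earlier bounds in Section I-B give $n^{-1/3}$, while the true order is $n^{-2/3}\log n$.

**Corollary 3** (Hardest regularization). *For $0\le\delta\le\varepsilon/4$,*
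$$\sup_{\eta>0}u_\eta(\varepsilon,\delta)\asymp\min\Big\{1,\sqrt{\frac{\log n}{n\varepsilon}}\Big\},$$
*and this order is reached at $\eta=1/(3\log n)$. There is a universal $C$ such that $\sup_\eta u_\eta(\varepsilon,\delta;c)$ has the same order for $c(x,y)=\|x-y\|^2$ on the unit ball of $\mathbb R^d$, whenever $d\ge C\log n$.*

**Remark 2** (Comparison with direct noise injection). At $\eta=1/(3\log n)$, Laplace noise calibrated to the exact worst-case sensitivity of $f_c^\eta$ has error of order $\varepsilon^{-1}\sqrt{\log n/n}$. When $n\varepsilon\ge\log n$, this exceeds the optimum by a factor of order $\varepsilon^{-1/2}$.

**Remark 3** (Scope). The upper bounds hold for every bounded cost, while the lower bounds are worst case. We do not determine the rate for Euclidean costs in a fixed dimension, which may be smaller.

## V. Proofs

### A. Proof of Theorem 1

In both branches, all partial derivatives of $G$ on $\Pi$ lie in one interval of length $b$. Hence $|G(\pi)-G(\pi_\eta)|\le bt$, where $t=\frac12\|\pi-\pi_\eta\|_1\le1$. By (3) and Pinsker's inequality,
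$$0\le G(\pi_\eta)-\frac{V^\theta-V_c}\theta\le\max_{0\le t\le1}\Big(bt-\frac{2\eta t^2}\theta\Big)\le\min\Big\{b,\frac{\theta b^2}{8\eta}\Big\}.\tag{7}$$
The quantity being bounded is $f_c^\eta-\tilde f$. For either choice of $\theta$, the right side is at most $b\Omega=3\eta\Omega\Lambda$. Finally, $\mathbb E|Z|\le2000\,r_\eta(k)$ because $k\varepsilon\ge1/2$. ∎

### B. Proof of Theorem 2

We use three lemmas. The first concerns positive matrices of any size.

**Lemma 1** (Logarithmic modulus of the potentials). *Let $\pi,\pi'$ be entrywise positive matrices with the same row sums and the same column sums. Let $\sigma,\lambda\in(0,1]$ and let $E$ be a set of entries. Suppose that $\pi'_{ij}=\pi_{ij}e^{\alpha_i-\beta_j+\xi_{ij}}$, where $|\xi_{ij}|\le\sigma$ and $\xi=0$ off $E$. Suppose also that*
$$\pi_{ij'}\pi_{i'j}\ge\lambda^2\pi_{ij}\pi_{i'j'}\qquad\text{for all }(i,j),(i',j')\in E.\tag{8}$$
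*Then $W:=\max_{i,j}|\alpha_i-\beta_j|\le100\log(1+\sigma\lambda^{-1/3})$.*

*Proof.* Place row $i$ at the point $\alpha_i\in\mathbb R$ and column $j$ at $\beta_j$. View $(i,j)$ as an edge with signed length $w_{ij}=\alpha_i-\beta_j$ and weight $\bar\pi_{ij}=\pi_{ij}e^{w_{ij}/2}$. Since $\bar\pi$ is a diagonal scaling of $\pi$, it also satisfies (8).

Let $q=\lfloor W/(12\sigma)\rfloor$. If $q\le1$, then $W<24\sigma\le35\log(1+\sigma)$ and we are done. Assume $q\ge2$. Choose levels $t_1<\dots<t_{3q}$ with spacing $4\sigma$ that lie strictly between the endpoints of a longest edge and avoid all vertices. Call an edge *long* if $|w_{ij}|\ge4\sigma q$. Call it *short* if it lies in $E$ and $|w_{ij}|<\sigma$. Let $p_l$ be the total weight of the short edges crossing $t_l$.

*Step 1: short edges balance long ones.* Sum the rows of $\pi'-\pi$ placed above $t_l$, and subtract the columns placed above $t_l$. All these sums vanish, so
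$$\sum_{(i,j)\text{ crossing }t_l}\operatorname{sgn}(w_{ij})(\pi'_{ij}-\pi_{ij})=0.$$
Each summand equals $2\bar\pi_{ij}e^{\xi_{ij}/2}\sinh\big((|w_{ij}|\pm\xi_{ij})/2\big)$. It can be negative only for a short edge, and it is then at least $-2\sigma\bar\pi_{ij}$. For a long edge it is at least $\bar\pi_{ij}\sinh(\sigma q)$. Therefore
$$\bar\pi(\text{long edges crossing }t_l)\le\frac{2\sigma p_l}{\sinh(\sigma q)}.\tag{9}$$
The chosen longest edge is long and crosses every level, so every $p_l$ is positive.

*Step 2: short edges force long ones.* Let $S_l^-$ and $S_l^+$ be the sets of vertices in $(t_l-\sigma,t_l)$ and $(t_l,t_l+\sigma)$, and let $S_l$ be their union. Write $\bar\pi(S,S')$ for the total weight of the edges joining $S$ to $S'$.

Take $l\le q$ and $l'>2q$. Let $(i,j)$ and $(i',j')$ be short edges crossing $t_l$ and $t_{l'}$, respectively. One of the edges $(i,j')$, $(i',j)$ joins $S_l^-$ to $S_{l'}$, and the other joins $S_l^+$ to $S_{l'}$. These two edges determine the original pair. Summing (8) over all such pairs gives
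$$\bar\pi(S_l^-,S_{l'})\,\bar\pi(S_l^+,S_{l'})\ge\lambda^2p_lp_{l'}.\tag{10}$$

*Step 3: a recursion.* Put
$$A_m=\sum_{l\le m}\sqrt{p_l},\qquad B=\sum_{l'>2q}\sqrt{p_{l'}},\qquad\gamma=\frac{\lambda\sinh(\sigma q)}{2\sigma}.$$
Fix $1\le m<q$. For $l\le m$ and $l'>2q$, the edges joining $S_l^-$ to $S_{l'}$ are long and cross $t_m$. Those joining $S_l^+$ to $S_{l'}$ are long and cross $t_{m+1}$. Different pairs $(l,l')$ give disjoint edge sets. Sum the square roots of (10), then apply Cauchy–Schwarz and (9), to get
$$\sqrt{p_mp_{m+1}}\ge\gamma BA_m.\tag{11}$$

We claim that $A_m\ge\gamma B(m-1)^2/4$ for $m\le q$. This is trivial for $m=1$. It holds for $m=2$ because (11) and $p_1>0$ give $\sqrt{p_2}\ge\gamma B$. For $2\le m<q$, the AM–GM inequality, (11) and induction give
$$A_{m+1}\ge A_{m-1}+2\sqrt{\gamma BA_m}\ge\gamma B\Big(\frac{(m-2)^2}4+m-1\Big)=\frac{\gamma Bm^2}4.$$
Thus $A_q\ge\gamma B(q-1)^2/4$. Reflecting the line gives $B\ge\gamma A_q(q-1)^2/4$. Hence $\gamma(q-1)^2\le4$.

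With $x=\sigma(q-1)$, this implies $x^2\sinh x\le8\sigma^3/\lambda$. On the other hand,
$$8(e^{x/4}-1)^3\le8e^{3x/4}(x/4)^2(1-e^{-2x})\le x^2\sinh x.$$
So $x\le4\log(1+\sigma\lambda^{-1/3})$. The lemma follows from $W\le12x+24\sigma$. ∎

**Lemma 2** (Sensitivity of a tilt). *Let $\eta>0$, $s\in[0,1]$ and $\sigma\in(0,1]$. Let $h:\mathcal X\times\mathcal Y\to[0,\eta\sigma]$ vanish wherever $c<s$. Then*
$$\Delta_1[V_{c+h}-V_c]\le\frac{200\eta}n\log\big(1+\sigma e^{(1-s)/(3\eta)}\big).\tag{12}$$
*Moreover, for every $b\in[0,1]$,*
$$\Delta_1\big[\langle(c-b)_+,\pi_\eta\rangle\big]\le\frac{200}n\int_b^1e^{(1-s)/(3\eta)}\,ds.\tag{13}$$

*Proof.* By symmetry, assume that $x_1$ is replaced by $x_1'$. Keep both points as rows $1$ and $1'$, with masses $(1-t)/n$ and $t/n$. Let $V_c(t)$ be the resulting optimal value. It is finite, convex and lower semicontinuous on $[0,1]$, hence continuous, and its endpoint values are $V_c(D)$ and $V_c(D')$. By (2) and the envelope theorem, its derivative on $(0,1)$ is $(\varphi_{1'}-\varphi_1)/n$. The same statements hold for $c+h$, with potentials $(\varphi^h,\psi^h)$.

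For $t\in(0,1)$, apply Lemma 1 to the two optimal couplings, with
$$\alpha=\frac{\varphi^h-\varphi}\eta,\qquad\beta=\frac{\psi-\psi^h}\eta,\qquad\xi=-\frac h\eta,\qquad E=\{c\ge s\}.$$
The potentials cancel in (8), which therefore holds with $\lambda=e^{-(1-s)/\eta}$. The derivative of $V_{c+h}(t)-V_c(t)$ is $\eta(\alpha_{1'}-\alpha_1)/n$, and its absolute value is at most $2\eta W/n$. Integrating over $t$ proves (12).

Now take $h=\eta\sigma\mathbf 1\{c\ge s\}$, divide (12) by $\eta\sigma$, and let $\sigma\to0$. By the argument for (7), the quotient $(V_{c+h}-V_c)/(\eta\sigma)$ tends to $\pi_\eta(c\ge s)$. Thus $\pi_\eta(c\ge s)$ has sensitivity at most $200e^{(1-s)/(3\eta)}/n$. Integrating over $s\in[b,1]$ proves (13). ∎

**Lemma 3** (Entropy of the small entries). *The function $\Psi$ in (6) satisfies $\Delta_1[\Psi(\pi_\eta)]\le9a^{1/3}$.*

*Proof.* Assume again that $x_1$ is replaced, and let $P,P'$ be the two couplings multiplied by $n$. For $i\ge2$ we have $P'_{ij}=P_{ij}e^{\alpha_i-\beta_j}$ for some $\alpha,\beta$. Sort these $n-1$ rows and the $n$ columns together by the values $\alpha_i$ and $\beta_j$, breaking ties arbitrarily. Let $N_{ij}\ge1$ be the distance between the ranks of row $i$ and column $j$.

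Cut the sorted list at any of its $2n-2$ gaps, and let $I$ and $J$ be the rows and columns above the cut. The order determines the sign of $P'_{ij}-P_{ij}$. Hence the sum of $|P'_{ij}-P_{ij}|$ over the entries crossing the cut equals
$$\sum_{i\in I}\sum_j(P'-P)_{ij}-\sum_{i\ge2}\sum_{j\in J}(P'-P)_{ij}=\sum_{j\in J}(P'-P)_{1j}\le1.$$
Sum over the cuts, and set $N_{1j}=1$. This gives $\sum_{i,j}N_{ij}|P'_{ij}-P_{ij}|\le2n$. Also $\sum_{i,j}N_{ij}^{-2}\le4(n-1)+n\le5n$.

Since $\log_+(a/t)\le2(a/t)^{1/3}$, Hölder's inequality bounds the change in $\Psi$ by
$$\frac{3a^{1/3}}n\sum_{i,j}|P'_{ij}-P_{ij}|^{2/3}\le\frac{3a^{1/3}}n(2n)^{2/3}(5n)^{1/3}\le9a^{1/3}.\qquad∎$$

We now prove the theorem. Write $\tilde f=F_1+F_2$, where $F_1=f_c^\eta-G(\pi_\eta)$ and $F_2=(V^\theta-V_c)/\theta$. Comparing objectives at a fixed coupling shows that $\Delta_1[V_c]\le1/n$ and $\Delta_1[V^\theta]\le2/n$. Hence
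$$k\Delta_1[F_2]\le3\tau/\theta.\tag{14}$$
This equals $3\tau$ when $\Omega=1$. It remains to bound $F_1$, and to bound $F_2$ when $\Omega=\sqrt{\tau R}<1$.

*Cost clipping.* Here $\Lambda=1+R$ and $F_1=\langle(c-b)_+,\pi_\eta\rangle$, which vanishes if $b\ge1$. The definition of $R$ gives
$$\tau e^{1/(3\eta)-R}=e^{-R}\sqrt{\tau(e^R-1)}\le\sqrt{\tau(1-e^{-R})}\le\Omega.$$
So (13) yields $k\Delta_1[F_1]\le600\eta\tau e^{1/(3\eta)-1-R}\le221\eta\Omega$.

If $\Omega<1$, apply (12) with $h=\theta\min\{c,b\}$, $\sigma=\Omega$ and $s=0$. Since $\Omega e^{1/(3\eta)}=\sqrt{R(e^R-1)}\le e^R-1$, we get
$$k\Delta_1[F_2]\le200\eta\tau R/\theta=600\,\eta\Omega\Lambda.$$

*Entropy clipping.* Here $a^{1/3}=\Omega/(ek)$. By (6) and $f_c^\eta=V_c+\eta\mathsf H(\pi_\eta)$, we have $F_1=V_c+\eta\Psi(\pi_\eta)+\text{const}$. Lemma 3 gives $k\Delta_1[F_1]\le\tau+4\eta\Omega$.

The branch condition implies $\tau R\ge\Omega^2>e^{-2R}$. Hence $e^{2/(3\eta)}=(e^R-1)/\tau<Re^{3R}\le e^{4R}$, so $\eta R>1/6$. If $\Omega<1$, then (14) gives
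$$k\Delta_1[F_2]\le9\tau\Lambda/\Omega=9\Omega\Lambda/R\le54\,\eta\Omega\Lambda.$$

In every case, $k\Delta_1[\tilde f]\le900\,r_\eta(k)$. ∎

### C. Proof of Theorem 3

Theorems 1 and 2, applied with $\varepsilon=1/k$, give $\omega_\eta(k)\le903\,r_\eta(k)$. A cost that depends only on $x$ shows that $\omega_\eta(k)\ge\tau$. It remains to prove $\omega_\eta(k)\gtrsim\eta\Omega\Lambda$. We first assume $R\ge1$.

*1) The chain.* Let $\kappa=1/70$ and $L=\lfloor\kappa\Omega/\tau\rfloor$. If $L=0$, then $\eta\Omega\Lambda\lesssim\tau$ by (5) and we are done. Otherwise $\tau\le\kappa$, and we set
$$m=2\lfloor n/(4L)\rfloor,\qquad g=\lceil me^{-R}\rceil,\qquad\zeta=m/g.$$
Then $(L+1)m\le n$ and $m\ge n/(4L)\ge17k/\Omega$. Also $\min\{m,e^R/2\}\le\zeta\le e^R$. Using $R\ge1$, $\tau\le\kappa$ and $\eta\le1$, we obtain
$$\Lambda/7\le\log\zeta\le R\le1/\eta.$$

Divide the columns into blocks $J_0,\dots,J_L$ of size $m$ and a possibly empty remainder $J_*$. Divide the rows into blocks $I_1,\dots,I_L$ of size $m$, a block $I_*$ of size $|J_*|$, and $m$ terminal rows. Of the terminal rows, $z$ are copies of a *left* point and $m-z$ are copies of a *right* point. Assign costs as follows.

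- The cost is $0$ on a fixed $g$-regular bipartite graph between $I_l$ and $J_{l-1}$, for each $l$.
- The cost is $\eta\log\zeta$ on $I_l\times J_l$, for each $l$.
- The cost is $0$ between the left point and $J_0$, between the right point and $J_L$, and on $I_*\times J_*$.
- All other entries form the *background* and have cost $1$.

Let $D$ have $z=m/2$ and let $D'$ have $z=m/2+k$. These datasets differ in $k$ records. For later use, the next two steps assume only that the background costs lie in $[1,3]$.

*2) The background carries little mass.* Fix either dataset and let $\rho=z/(m-z)$. Then $1\le\rho\le e^{5k/m}$, so $\rho^L\le e^{20\tau L^2}\le e^{R/4}$. Put $v_j=\rho^l$ on $J_l$ and $v_j=1$ on $J_*$. Define
$$Q_{ij}=\frac{e^{-c_{ij}/\eta}v_j}{nZ_i},\qquad Z_i=\sum_{j:\,(i,j)\text{ not in the background}}e^{-c_{ij}/\eta}v_j.$$
Let $\pi^0$ be $Q$ with its background entries set to zero.

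For $i\in I_l$ we have $Z_i=g(\rho^{l-1}+\rho^l)$. Under $\pi^0$, this row sends a fraction $z/m$ of its mass to $J_l$ and the rest to $J_{l-1}$. By regularity, every column then receives mass $1/n$, so $\pi^0\in\Pi$.

The background mass $\chi$ of $Q$ satisfies
$$\chi\le e^{-1/\eta}\rho^L\sum_iZ_i^{-1}\le e^{-1/\eta}\rho^L(L\zeta/2+2)\le3L\,e^{5R/4}e^{-1/\eta}.$$
We have $L\le\kappa\sqrt{R/\tau}$. Since $R\ge1$, we also have $e^{-1/\eta}=(\tau/(e^R-1))^{3/2}\le2\tau^{3/2}e^{-3R/2}$. Therefore $\chi\le6\kappa\tau\sqrt Re^{-R/4}\le6\kappa\tau$.

Because $Q$ is a diagonal scaling of $e^{-c/\eta}$, the coupling $\pi_\eta$ minimizes
$$\sum_{i,j}\Big(\pi_{ij}\log\frac{\pi_{ij}}{Q_{ij}}-\pi_{ij}+Q_{ij}\Big)$$
over $\Pi$. The summands are nonnegative, and the value at $\pi^0$ is $\chi$. Let $\chi'$ be the background mass of $\pi_\eta$. The log-sum inequality gives $\chi'\log(\chi'/\chi)-\chi'+\chi\le\chi$. Hence $\chi'\le e\chi\le\tau/4$.

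*3) Every link responds.* Fix $1\le l\le L$. The left rows together with $I_1,\dots,I_l$ have total mass exceeding that of $J_0,\dots,J_{l-1}$ by $z/n$. Outside the background, the only entries that join this set of rows and columns to its complement are those of $I_l\times J_l$. Therefore
$$\big|\pi_\eta(I_l\times J_l)-z/n\big|\le\tau/4.$$
Passing from $D$ to $D'$ thus raises each of these $L$ masses by at least $\tau/2$. The background contributes between $0$ and $3\tau/4$ to the transport cost. Using $L\tau\ge\kappa\Omega/2$, we conclude that
$$f_c^\eta(D')-f_c^\eta(D)\ge\frac{L\tau}2\,\eta\log\zeta-\tau\ge\frac{\eta\Omega\Lambda}{2000}-\tau.\tag{15}$$
Together with $\omega_\eta(k)\ge\tau$, this proves the claim for $R\ge1$.

*4) The case $R<1$.* Let $k'$ be the least integer whose corresponding value of $R$ is at least $1$, and put $\tau'=k'/n$. Then $k<k'\le n$, because $\log(1+e^{2/3})>1$. Minimality gives $\tau'\le2(e-1)e^{-2/(3\eta)}$.

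The case already proved gives $\omega_\eta(k')\gtrsim\eta\sqrt{\tau'}$. The triangle inequality gives $\omega_\eta(k')\le\lceil k'/k\rceil\,\omega_\eta(k)$. Hence
$$\omega_\eta(k)\gtrsim\frac{\eta\tau}{\sqrt{\tau'}}\gtrsim\eta\tau e^{1/(3\eta)}\ge\eta\Omega.$$
Since $\Lambda\le2$ in this case, the proof is complete. ∎

### D. Proofs of Corollaries 1–3

*1) Corollary 1.* The upper bound follows from Theorems 1 and 2. For the lower bound, let $D,D'$ differ in at most $k$ records, with $\Gamma=|f_c^\eta(D)-f_c^\eta(D')|>0$. Iterating Definition 1, and using $k\varepsilon\le1$ and $\delta\le\varepsilon/4$, gives
$$\mathbb P(M(D)\in A)\le e\,\mathbb P(M(D')\in A)+(e-1)/4.$$
Let $A$ be the open interval of radius $\Gamma/2$ around $f_c^\eta(D)$. If $M$ has expected error at most $u$ on both datasets, Markov's inequality gives $1-2u/\Gamma\le2eu/\Gamma+(e-1)/4$. Therefore
$$u_\eta(\varepsilon,\delta;c)\ge\Gamma/14,\tag{16}$$
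and Theorem 3 gives the lower bound.

For $\eta>1$, (13) with $b=0$ gives $\Delta_1[f_c^\eta]\lesssim1/n$, so Laplace noise achieves error $O(\tau)$. The matching bound follows from (16) and $\omega_\eta(k)\ge\tau$. ∎

*2) Corollary 2.* Substitute $k=1$ in (4). In the first range, $R\asymp e^{2/(3\eta)}/n$ and $\Lambda\asymp1$. In the second, $\Lambda\asymp R\asymp1+\frac2{3\eta}-\log n$. In the last two, $R\asymp1/\eta$, $\Omega\asymp\min\{1,(n\eta)^{-1/2}\}$ and $\Lambda\asymp\log(e/\Omega)$. ∎

*3) Corollary 3.* By (5), $r_\eta(k)\le4$ and $\Lambda\lesssim\log n$. Moreover,
$$\eta\Omega\Lambda\le\sqrt{\eta R}\,\sqrt{\eta\Lambda}\,\sqrt{\tau\Lambda}\lesssim\sqrt{\tau\log n}.$$
Together with Corollary 1, this proves the upper bound. The Euclidean upper bound follows by rescaling, since that cost is at most $4$.

At $\eta=1/(3\log n)$ we have $R=\log(1+kn)\asymp\log n$ and $k/\Omega\ge\sqrt{n/R}$. Hence $\Lambda\asymp\log n$ and $\eta\Omega\Lambda\asymp\min\{1,\sqrt{\tau\log n}\}$, which proves the general lower bound.

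It remains to realize the chain for this $\eta$ in Euclidean space. A change of order $\tau$ is obtained by putting all $y_j$ at one point and moving $k$ of the $x_i$. We may therefore assume $L\ge1$. Here $R\ge1$ and $e^R>m$, so $g=1$. Each $i\in I_l$ thus has one zero-cost partner $j(i)\in J_{l-1}$.

Choose unit vectors $\mathbf p_j$, one for each column, and $\mathbf q_l$, one for each column block, with pairwise inner products at most $1/4$ in absolute value. Split each family by the parity of the block, counting $J_*$ as even, and place the four resulting families in mutually orthogonal subspaces. Normalized random sign vectors give such a system in dimension $O(\log n)$. For $j\in J_l$ and $i\in I_l$ (with $l\ne*$ in the latter case), set
$$y_j=\frac{\mathbf p_j+\mathbf q_l}{\sqrt2},\qquad x_i=\frac{\mathbf p_{j(i)}+(1-\frac\eta2\log\zeta)\,\mathbf q_l}{\sqrt2}.$$
Put the left point at $\mathbf q_0/\sqrt2$, the right point at $\mathbf q_L/\sqrt2$, and the rows of $I_*$ at $\mathbf q_*/\sqrt2$. Use one extra coordinate to give every row point unit norm.

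Then $2(\|x-y\|^2-1)=2-4\langle x,y\rangle$ equals the chain cost outside the background and lies in $[1,3]$ on it. The squared Euclidean cost with regularization $\eta/2$ has the same optimal coupling. Its linear component therefore changes by at least half the right side of (15). Combining this with the change of order $\tau$ and with (16) proves the lower bound. ∎
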